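# Polynomial hermitian matrix models in external fields: the limits of the determinant formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hermitian $N\times N$ matrices with a convergent measure $\exp\left(\sum_{k\le D}\operatorname{tr}A_kM^k\right)dM$, where the $A_k$ are arbitrary hermitian matrices. For $N\ge2$ we prove that the eigenvalues are determinantal only in the case solved by Zinn-Justin, where $A_k$ is scalar for all $k\ge2$. No assumption is made on the kernel. For $N\ge3$, a confining polynomial potential and one non-scalar field coupled through $\operatorname{tr}AW(M)$, the eigenvalues are pfaffian if and only if the polynomial $W$ has degree at most 2. Both obstructions apply to each individual model and also exclude finite mixtures. With two fields, the exact computation of $\langle\det M\rangle$ is #P-hard even for gaussian measures.

## 1. Introduction.

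Much of what is known about the levels of random hermitian matrices rests on one algebraic fact. In a unitarily invariant ensemble with a potential $V$, the correlation functions of the eigenvalues are given by a single kernel [1]:

$$R_n(\lambda_1,\dots,\lambda_n)=\det\big(K(\lambda_i,\lambda_j)\big)_{i,j=1\dots n}.\tag{1.1}$$

Brézin and Hikami [2] found that (1.1) survives in the gaussian ensemble when a term $\operatorname{tr}AM$ breaks the invariance. Zinn-Justin [3] extended this to every polynomial potential; see [4] for sources with multiple eigenvalues. We ask here how much further one can go.

We allow an external field in front of every power of $M$:

$$Z^{-1}\exp\Big(\sum_{k=1}^{D}\operatorname{tr}A_kM^k\Big)\,dM.\tag{1.2}$$

The $A_k$ are hermitian, they need not commute, and $Z$ is assumed finite. The usual factor $N$ is absorbed in them. The model of [3] is the case where $A_2,\dots,A_D$ are scalar, that is, multiples of the identity.

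A point process on $\mathbb R$ is *determinantal* if (1.1) holds almost everywhere, for every $n\ge1$, with some complex function $K$. For a process of $N$ points, $R_n=0$ when $n>N$; the kernel of [3] satisfies this since it has rank $N$. The process is *pfaffian* if instead

$$R_n(\lambda_1,\dots,\lambda_n)=\operatorname{Pf}\big(K(\lambda_i,\lambda_j)\big)_{i,j=1\dots n}\tag{1.3}$$

with $2\times2$ blocks $K(\lambda,\mu)=-K(\mu,\lambda)^T$. Determinantal processes are pfaffian. We require no symmetry of the scalar kernel, and no regularity or finiteness of rank in either case. A *finite mixture* is a finite convex combination of laws.

**Theorem 1.** *Let $N\ge2$. The eigenvalues of (1.2) are determinantal if and only if $A_k$ is scalar for every $k\ge2$. Otherwise their law is not even a finite mixture of determinantal laws.*

The next best structure is (1.3). For a single field we determine exactly when it occurs.

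**Theorem 2.** *Let $N\ge3$ and let $A$ be hermitian and not scalar. Let $V,W$ be real polynomials such that $V-aW\to+\infty$ at $\pm\infty$ for every eigenvalue $a$ of $A$. The eigenvalues of*

$$Z^{-1}\exp\big(-\operatorname{tr}V(M)+\operatorname{tr}AW(M)\big)\,dM\tag{1.4}$$

*are pfaffian if and only if $\deg W\le2$. Otherwise their law is not even a finite mixture of pfaffian laws.*

One could still hope for an efficient exact formula of another kind for (1.2). It would give a polynomial time algorithm for the permanent.

**Theorem 3.** *Given $N$, an integer symmetric matrix $A$ and a diagonal matrix $B$ with positive integer entries, it is #P-hard (under Turing reductions) to compute the rational number $\langle\det M\rangle$ for the measure $Z^{-1}\exp(-\operatorname{tr}BM^2+\operatorname{tr}AM)\,dM$.*

The positive halves of Theorems 1 and 2 come from earlier work. The first is the result of [3,4]. The second uses Schur's pfaffian, as Borot and Wulkenhaar [5] did for the partition function of the Kontsevich model with arbitrary potential, and Forrester and Kieburg [6] for the Bures ensemble.

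We know of no earlier converse. Relations satisfied by determinantal processes on a few points were studied in [7,8], and general non-symmetric kernels on finite sets in [9]. The difficulty here is that the kernel is unknown and may have infinite rank even though the number of points is fixed. This happens for chains of matrices [10], and for the orthogonal ensemble in the pfaffian case.

Section 2 proves Theorem 1. Section 3 proves Theorem 2, using a structure lemma for pfaffian kernels with a fixed number of points and the slice rank of Tao [11,12]. Section 4 treats the gaussian example.

## 2. The determinantal case.

Put $\mathcal A(\lambda)=\sum_kA_k\lambda^k$. Diagonalizing $M$ by a unitary matrix $\Omega$ with columns $\omega_i$ gives

$$R_N(\lambda)=\text{const}\cdot\Delta(\lambda)^2I(\lambda),\qquad I(\lambda)=\int_{U(N)}\exp\Big(\sum_i\omega_i^\dagger\mathcal A(\lambda_i)\omega_i\Big)d\Omega,\tag{2.1}$$

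where $\Delta$ is the Vandermonde determinant. This is an entire function on $\mathbb C^N$.

### Reduction to a countable set.

Suppose that the law is a finite mixture of determinantal or pfaffian laws. Each component has exactly $N$ points, so its determinants or pfaffians on more than $N$ points vanish almost everywhere. Those on $N$ points add up, with the weights of the mixture, to $R_N$.

Let $X$ be an infinite sequence of independent uniform points of $[0,1]$. Almost surely all these identities hold at every tuple of distinct points of $X$. By Ramsey's theorem we can replace $X$ by an infinite subset on which each component is either nonzero on all $N$-point sets or zero on all of them. We discard the components of the second kind.

Since $X$ is infinite and bounded, an entire function vanishing at all tuples of distinct points of $X$ vanishes identically. This will take us back from $X$ to $\mathbb C$.

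Write $K_S$ for the matrix of the kernel on a finite set $S$. The following is a non-symmetric version of a classical rank criterion for symmetric matrices.

**Lemma 1.** *If $\det K_S\neq0$ for all $S\subset X$ with $|S|=N$, and $\det K_S=0$ for $|S|=N+1$ and $N+2$, then $K$ has rank $N$ on $X$.*

*Proof.* If $|T|=N+1$, then $K_T$ has rank $N$. Its adjugate is $uv^T$, where $u$ and $v$ span its right and left kernels. Since $u_xv_x=\det K_{T\setminus x}\neq0$, these null vectors have no zero entry.

Let $|U|=N+2$ and suppose that the singular matrix $K_U$ has rank $N+1$. Its adjugate is again $uv^T\ne0$, but now $u_xv_x=0$ for every $x\in U$. If $u_x=0$, then $u$ is a null vector of $K_{U\setminus x}$, so it has no other zero entry. The same holds for $v$. This gives $N+2\le2$, which is absurd.

Thus every such $K_U$ has rank $N$. Fixing $S$ with $|S|=N$, we get $K(x,y)=K(x,S)K_S^{-1}K(S,y)$ for all $x,y\in X$. ∎

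On $X$, each component is therefore of the form $\det f_k(\lambda_i)\det g_l(\lambda_j)$. It follows that, for some finite $r$,

$$R_N(x,\lambda_2,\dots,\lambda_N)=\sum_{k=1}^rh_k(x)H_k(\lambda_2,\dots,\lambda_N)$$

at distinct points of $X$. View $R_N$ as a matrix with rows $x$ and columns $(\lambda_2,\dots,\lambda_N)$. Its minors of order $r+1$ are entire and vanish at distinct points of $X$, so they vanish identically. Hence *the functions $R_N(\,\cdot\,,\lambda_2,\dots,\lambda_N)$, with $\lambda_j\in\mathbb C$, span a finite-dimensional space.*

### Reduction to a contour integral.

The scalar part of $\mathcal A$ multiplies $I$ by nonvanishing functions of the individual $\lambda_i$. We may remove it without affecting the last statement. So let $\mathcal A$ be traceless, of degree $d\ge2$. We shall reach a contradiction.

There is no Itzykson–Zuber formula for (2.1), but one special value is enough. Divide $R_N$ by $\Delta(\lambda_2,\dots,\lambda_N)^2$ and let $\lambda_2,\dots,\lambda_N\to y$. The exponent in (2.1) becomes $\omega_1^\dagger(\mathcal A(x)-\mathcal A(y))\omega_1$. The standard integral over the unit sphere gives $I(x,y,\dots,y)=(N-1)!\,G(x,y)$, where

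$$G(x,y)=\oint\frac{dz}{2\pi i}\frac{e^z}{\chi(z;x,y)},\qquad\chi(z;x,y)=\det\big(z-\mathcal A(x)+\mathcal A(y)\big),\tag{2.2}$$

and the contour surrounds all roots. Finite-dimensional spaces are closed under pointwise limits, so

$$\text{the functions }x\mapsto(x-y)^{2N-2}G(x,y),\quad y\in\mathbb C,\quad\text{span a finite-dimensional space.}\tag{2.3}$$

We use a classical fact going back to Liouville.

**(L)** *If $\theta_1,\dots,\theta_n$ are algebraic functions, holomorphic on a disc, and no two differ by a constant, then the $e^{\theta_j}$ are linearly independent over the algebraic functions.*

We also need to know that colliding roots are always seen by the residues, whatever their multiplicities.

**Lemma 2.** *Let $\chi_j$ be a convergent sequence of monic polynomials of degree $N$. Suppose that two distinct roots of $\chi_j$ tend to the same limit. Then the residues of $e^z/\chi_j(z)$ are not uniformly bounded.*

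*Proof.* Along a subsequence all roots converge. Consider the $n\geq2$ roots, counted with multiplicity, which tend to the given limit. Let $w_j$ be one of them and let $\epsilon_j>0$ be the diameter of the cluster. Put $z=w_j+\epsilon_j\zeta$. Along a further subsequence,

$$\epsilon_j^{\,n}\,e^z/\chi_j(z)\longrightarrow C/Q(\zeta),$$

where $C\neq0$ and $Q$ is monic of degree $n$, with $s\ge2$ distinct roots.

Suppose that the residues are bounded. The integral of the left side in $\zeta$ over a small fixed circle around a root of $Q$ is then $O(\epsilon_j^{\,n-1})$. So all residues of $1/Q$ vanish, and $1/Q$ has a rational primitive vanishing at infinity. That zero has order $n-1$, whereas the primitive has only $n-s$ poles counted with multiplicity. This is impossible. ∎

### End of the proof of Theorem 1.

Choose a product of discs $\mathcal D\times\mathcal D'$ on which the distinct roots $z_b(x,y)$ of $\chi$ are holomorphic, do not meet, and have constant multiplicities. There

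$$G=\sum_bc_b(x,y)\,e^{z_b(x,y)},\tag{2.4}$$

with algebraic coefficients $c_b$. Call $b$ *visible* if $c_b\not\equiv0$.

*Step 1: each term of (2.4) has the property (2.3).* Fix $y\in\mathcal D'$. Two distinct roots cannot differ by a constant as functions of $x$, because all roots tend to $0$ when $x$ is continued to $y$.

Choose $y_1,\dots,y_r\in\mathcal D'$ whose functions in (2.3) span those of all $y\in\mathcal D'$. By (L), each nonzero term $(x-y)^{2N-2}c_b(x,y)e^{z_b(x,y)}$ is a linear combination of terms belonging to $y_1,\dots,y_r$. Moreover, only terms whose exponents differ from $z_b(\cdot,y)$ by constants occur.

*Step 2: visible roots are polynomials.* Let $b$ be visible. By Step 1, for $y$ outside a discrete set, $\partial_xz_b(\cdot,y)$ is one of finitely many functions. It is holomorphic in $y$, so it does not depend on $y$. Thus $z_b=p(x)-q(y)$ with $p,q$ algebraic.

The identity $\chi(p(x)-q(y);x,y)=0$ persists when $x$ and $y$ are continued independently. Since $\chi(z;x,x)=z^N$, every branch of $p$ equals every branch of $q$. So $p=q$ is single-valued. Up to a constant, $p(x)$ is an eigenvalue of $\mathcal A(x)-\mathcal A(y)$ with $y$ fixed. It therefore has no finite pole and is $O(|x|^d)$. We have shown that

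$$z_b(x,y)=p_b(x)-p_b(y),\qquad p_b\text{ a polynomial of degree at most }d.\tag{2.5}$$

The coefficient $c_b$ is then rational. By Step 1, the rational functions $x\mapsto(x-y)^{2N-2}c_b(x,y)$, $y\in\mathcal D'$, span a finite-dimensional space. Their poles, for all visible $b$, thus lie in a finite set $\Sigma$ independent of $y$.

*Step 3: two visible roots differ in degree $d$.* The sum (2.4) over visible roots is now an identity of meromorphic functions on $\mathbb C^2$. Let $\alpha_b$ be the coefficient of $x^d$ in $p_b$. Let $a_-<a_+$ be the extreme eigenvalues of the leading coefficient of $\mathcal A$. For real arguments, the integral over the sphere shows that

$$x^{-d}\log G\to a_+\quad(x\to+\infty),\qquad y^{-d}\log G\to-a_-\quad(y\to+\infty),$$

the other variable being fixed. Comparing with (2.4) at a generic value of that variable gives

$$\min_b\operatorname{Re}\alpha_b\le a_-<a_+\le\max_b\operatorname{Re}\alpha_b .$$

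So there are visible $b,b'$ such that $P=p_b-p_{b'}$ has degree $d$.

*Step 4: a collision.* Choose $y\in\mathcal D'$ with $P'(y)\ne0$ and $P(y)\notin P(\Sigma)$. Since $d\ge2$, there is $x_0\neq y$ with $P(x_0)=P(y)$, and $x_0\notin\Sigma$.

Let $x\to x_0$, avoiding the finitely many points where distinct branches meet. Every residue of $e^z/\chi(z;x,y)$ is a continuation of a term of (2.4). It is zero for an invisible root, and bounded for a visible one by Step 2. But $z_b-z_{b'}=P(x)-P(y)$ tends to zero. This contradicts Lemma 2 and proves Theorem 1. ∎

## 3. Generalization to pfaffian formulae.

For the measure (1.4) the Itzykson–Zuber integral [13] applies. Let $\varphi(t)\in\mathbb C^N$ have components $t^me^{at}$, where $a$ runs over the distinct eigenvalues of $A$ and $0\le m<\operatorname{mult}(a)$. Then

$$R_N(\lambda)=\text{const}\cdot\prod_ie^{-V(\lambda_i)}\;\Delta(\lambda)^2\,\frac{\det\big(\varphi(W(\lambda_1)),\dots,\varphi(W(\lambda_N))\big)}{\Delta(W(\lambda_1),\dots,W(\lambda_N))}.\tag{3.1}$$

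### Quadratic coupling.

The case $\deg W\le1$ is determinantal. If $\deg W=2$, we translate $M$ and rescale $A$ so that $W(\lambda)=\lambda^2$. Put $\psi_j(\lambda)=e^{-V(\lambda)}\varphi_j(\lambda^2)$; these are Schwartz functions. For even $N$, Schur's identity turns (3.1) into

$$\text{const}\cdot\det\big(\psi_j(\lambda_i)\big)\operatorname{Pf}\big(\varepsilon(\lambda_i,\lambda_j)\big),\qquad\varepsilon(\lambda,\mu)=\frac{\mu-\lambda}{\mu+\lambda}.\tag{3.2}$$

For odd $N$, adjoin a point $\infty$ of unit mass, let $\psi_{N+1}$ be its indicator function, and put $\varepsilon(\lambda,\infty)=1$.

We use the theorem of Tracy and Widom in the general form given by Rains [14]. For complex functions $\psi_j$ and antisymmetric $\varepsilon$, a density (3.2) has pfaffian correlation functions provided that $m_{jk}=\iint\psi_j\varepsilon\psi_k$ converges and is invertible. The entries of the kernel are polynomials in $\varepsilon$, the $\psi_j$, the transforms $\int\varepsilon(\cdot,\mu)\psi_j(\mu)d\mu$ and $m^{-1}$. The total mass of $\det\cdot\operatorname{Pf}$ is $N!\operatorname{Pf}m$.

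Our $\varepsilon$ is singular, so we apply this to $\varepsilon_\delta=(\mu-\lambda)/(\mu+\lambda+i\delta)$ and let $\delta\downarrow0$. The transforms and $m$ converge by the Sokhotski formula. The determinant in (3.2) is divisible by $\prod_{i<j}(\lambda_i+\lambda_j)$, with a rapidly decreasing quotient. The marginals therefore converge by dominated convergence, and $\operatorname{Pf}m$ has a nonzero limit. The kernel converges off the line $\lambda+\mu=0$, which proves (1.3).

### Pfaffian kernels with $N$ points.

Suppose now that the law is a finite mixture of pfaffian laws. Take $X$ as in section 2, and let $K$ be the kernel of one remaining component. It is the Gram matrix of an alternating form on $E=\bigoplus_{x\in X}E_x$, with $\dim E_x=2$. The space $E_S=\bigoplus_{x\in S}E_x$ is nondegenerate for $|S|=N$ and degenerate for finite $|S|>N$.

The next lemma says that only two structures are possible. They are those of the symplectic and of the orthogonal ensemble.

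**Lemma 3.** *Let $N\ge3$. After replacing $X$ by an infinite subset, one of the following holds:*

*(a) the form has rank $2N$;*

*(b) there are nonzero vectors $u_x\in E_x$, $x\in X$, which span a space of dimension $N$ modulo the radical.*

*Proof.* The letters $S,T,U,Y$ denote sets of $N,N+1,N+2,N+3$ points respectively. We write $Sx$ for $S\cup\{x\}$, and $\operatorname{Rad}(T)$ for the radical of $E_T$.

The space $\operatorname{Rad}(T)$ is nonzero and has even dimension. It meets each nondegenerate $E_{T\setminus x}$ trivially. Hence

$$\operatorname{Rad}(T)\text{ projects isomorphically onto }E_x\text{ for every }x\in T.\tag{3.3}$$

In particular, the orthogonal complement of $E_S$ in $E$ is $\bigoplus_{x\notin S}\operatorname{Rad}(Sx)$.

For $U=Sxy$, the pairing between $\operatorname{Rad}(Sx)$ and $\operatorname{Rad}(Sy)$ is degenerate. It has rank 0 or 1 according as $\operatorname{Rad}(U)$ has dimension 4 or 2. By Ramsey's theorem we may assume that this dimension is the same for all $U$. If it is 4, we are in case (a). Assume that it is 2.

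For $T\subset U$, the space $\ell(T,U)=\operatorname{Rad}(T)\cap\operatorname{Rad}(U)$ is then a line, and

$$\operatorname{Rad}(Sxy)=\ell(Sx,Sxy)\oplus\ell(Sy,Sxy).$$

So $\operatorname{Rad}(U)$ projects onto a line $L_x(U)\subset E_x$ for each $x\in U$. By (3.3), this line is also the projection of $\ell(T,U)$ whenever $x\in T\subset U$. Consequently, for $U,U'\supset T$ and any $s\in T$,

$$\ell(T,U)=\ell(T,U')\iff L_s(U)=L_s(U').\tag{3.4}$$

We claim that $L_x(U)$ does not depend on $U$. Fix $Y$ and $s\in Y$, and write $Y=Sxyz$ with $s\in S$.

Suppose that $L_s(Sxy)$, $L_s(Sxz)$ and $L_s(Syz)$ are pairwise distinct. By (3.4), the six lines of the type $\ell(Sx,Sxy)$ give a basis of $\operatorname{Rad}(Sx)\oplus\operatorname{Rad}(Sy)\oplus\operatorname{Rad}(Sz)$. Each pairs nontrivially with exactly one other. For instance, $\ell(Sx,Sxy)$ is orthogonal to $\operatorname{Rad}(Sx)$, $\operatorname{Rad}(Sy)$ and $\ell(Sz,Sxz)$, but not to $\ell(Sz,Syz)$. Then $E_Y$ is nondegenerate, a contradiction.

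The $N+2\ge5$ lines $L_s(Y\setminus t)$, $t\neq s$, thus take at most two values, and three of them coincide. Choose $x,y,z$ to be the corresponding points $t$. By (3.4), $\ell(Sx,Sxy)=\ell(Sx,Sxz)$, so this line lies in $\operatorname{Rad}(Y)$. The same holds for $y$ and $z$.

These three lines span a three-dimensional space $J\subset\operatorname{Rad}(Y)$. Its projection on each $E_t$, $t\in Y$, is a line $L_t$. This is clear for $t=x,y,z$. For $t\in S$ it holds because any two of the three lines lie in a common $\operatorname{Rad}(U)$.

For every $t\in Y$, the space $J\cap E_{Y\setminus t}$ has dimension 2, so it equals $\operatorname{Rad}(Y\setminus t)$. Hence $L_{t'}(Y\setminus t)=L_{t'}$ for all $t'\ne t$. Since $Y$ was arbitrary, $L_x(U)$ is unchanged when a point of $U$ other than $x$ is replaced. The claim follows.

Let $u_x$ span the resulting line $L_x$, and fix $S$. For $x\notin S$, the line of $\operatorname{Rad}(Sx)$ above $L_x$ equals $\ell(Sx,Sxy)$ for every $y\notin Sx$. It therefore lies both in the radical of $E$ and in $\bigoplus_{t\in Sx}L_t$. So $u_x$ is congruent modulo the radical to a combination of the $u_s$, $s\in S$. This is (b). ∎

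In case (a), $\operatorname{Pf}K(\lambda_i,\lambda_j)$ on $N$ points is a $2N\times2N$ determinant in which each row depends on one point. In case (b), complete $u_x$ to a basis $(u_x,v_x)$ of $E_x$ of determinant 1, and write $u_x\equiv\sum_kf_k(x)e_k$ with fixed vectors $e_1,\dots,e_N$. The pfaffian of a Gram matrix is alternating and multilinear in the vectors, so

$$\operatorname{Pf}K(\lambda_i,\lambda_j)=\pm\det\big(f_k(\lambda_i)\big)\,\operatorname{Pf}\operatorname{Gram}(e_1,\dots,e_N,v_{\lambda_1},\dots,v_{\lambda_N}),\tag{3.5}$$

with a sign depending only on $N$.

### A bound on the slice rank.

A *slice* is a function of three variables which is the product of a function of one of them and a function of the other two. The *slice rank* of an $n\times n\times n$ tensor is the least number of slices which add up to it. We need two facts [11,12].

- A diagonal tensor with $n$ nonzero entries has slice rank $n$.
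- The tensors of slice rank at most $r$ form a Zariski closed set. Indeed, they are the trilinear forms vanishing on some product of three subspaces of total codimension at most $r$, and Grassmannians are projective.

Fix $(\lambda_4,\dots,\lambda_N)=\xi$ and expand (3.5) in permutations and pairings. Every pairing matches at least one of $v_{\lambda_1},v_{\lambda_2},v_{\lambda_3}$ with a fixed vector. Every term is therefore a slice in $(\lambda_1,\lambda_2,\lambda_3)$. This is also true in case (a), and in both cases there are at most $(2N)!$ terms.

Applying Lemma 3 to the components in turn, we obtain a number $r$ such that, for every $n$,

$$\big(R_N(x_i,y_j,z_k,\xi)\big)_{i,j,k\le n}\quad\text{has slice rank at most }r.\tag{3.6}$$

This holds first for distinct points of $X$, and then for all complex points since it is expressed by polynomial equations.

### Couplings of degree at least 3.

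We show that (3.6) fails when $\deg W\ge3$. Drop the factors $e^{-V}$ from (3.1), which does not change slice ranks, and call the resulting function $\Psi(x,y,z)$. It is entire, so the first task is to uncover the poles of $1/\Delta(W)$.

Write $\varphi=\sum_a\varphi^a$, where $\varphi^a$ keeps only the components with exponent $a$. Splitting the first column of the determinant in this way gives $\Psi=\sum_a\Psi^a$. As a function of $x$, each $\Psi^a$ is $e^{aW(x)}$ times a rational function. Denote by $\varphi^+$ and $\Psi^+$ the terms belonging to the largest eigenvalue $a_+$ of $A$.

*The bound (3.6) holds for $\Psi^+$ away from its poles.* Let $H$ be a polynomial vanishing on the tensors of slice rank at most $r$. Evaluate it on our tensor and vary only $x_1$. The result is a finite sum $\sum_\kappa q_\kappa(x_1)e^{\kappa W(x_1)}$, with rational $q_\kappa$, and it vanishes identically. By (L), every $q_\kappa$ is zero.

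Replacing the layer $i=1$ by $\sum_ae^{a\tau}\Psi^a$ multiplies $q_\kappa$ by $e^{\kappa\tau}$, so it preserves the bound. Multiply this layer by $e^{-a_+\tau}$ and let $\tau\to+\infty$: it becomes $\Psi^+$. Repeating the argument for $i=2,\dots,n$ proves the assertion.

The last $N-1$ columns have not been altered, so the determinant is still divisible by their Vandermonde factor. Therefore

$$\Psi^+(x,y,z)=\frac{h(x,y,z)}{(W(x)-W(y))\,(W(x)-W(z))},\tag{3.7}$$

where $h$ is holomorphic as long as $W(x)$ differs from all $W(\xi_l)$. Let $x,y,z$ be distinct solutions of $W=t$, with $t,W(\xi_4),\dots,W(\xi_N)$ distinct. Then $h(x,y,z)$ is a nonzero multiple of

$$\det\big(\varphi^+(t),\varphi(t),\varphi'(t),\varphi(W(\xi_4)),\dots,\varphi(W(\xi_N))\big).\tag{3.8}$$

*The determinant (3.8) is not identically zero.* The vectors $\varphi^+$ and $\varphi^-=\varphi-\varphi^+$ occupy complementary sets of coordinates. Neither ever vanishes, because $A$ is not scalar. If the first three columns were dependent for all $t$, each of $\varphi^\pm$ would be proportional to its own derivative, and would have constant direction. The values of $\varphi$ would then span only two dimensions, whereas they span $\mathbb C^N$ and $N\ge3$. So the three columns are independent for some $t$, and values of $\varphi\circ W$ complete them to a basis.

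Now choose generic $\xi$ and generic distinct $t_1,\dots,t_n$. Since $\deg W\ge3$, each $t_i$ has three distinct complex preimages $x_i,y_i,z_i$. Move $x_i$ to a nearby point $x_i(\epsilon)$ where $W=t_i+\epsilon$. By (3.7),

$$\lim_{\epsilon\to0}\epsilon^2\,\Psi^+\big(x_i(\epsilon),y_j,z_k\big)=\delta_{ij}\delta_{ik}\,h(x_i,y_i,z_i).$$

The limit is a diagonal tensor of slice rank $n$. Taking $n>r$ gives a contradiction and proves Theorem 2. ∎

## 4. Example: the gaussian ensemble in two fields.

Consider the measure of Theorem 3, with $B=\operatorname{diag}(b_i)$. The entries $M_{ij}$, $i\le j$, are independent gaussian variables, with means $C_{ij}=A_{ij}/(b_i+b_j)$. For $i\ne j$,

$$\langle M_{ij}M_{ji}\rangle=C_{ij}C_{ji}+\frac1{b_i+b_j}.$$

In the expansion of $\det M$, correlated factors come only from transpositions. Hence

$$\langle\det M\rangle=\sum_\pi\ \prod_{\{i,j\}\in\pi}\frac{-1}{b_i+b_j}\ \det C_{\bar\pi},\tag{4.1}$$

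where $\pi$ runs over the sets of disjoint pairs of indices, and $C_{\bar\pi}$ is the principal submatrix on the unpaired indices.

Each field alone is harmless. If $B$ is scalar, (4.1) is a linear combination of the coefficients of the characteristic polynomial of $C$. If $A=0$ and $N$ is even, it is, up to sign, the hafnian of $1/(b_i+b_j)$, which for distinct $b_i$ is a ratio of two pfaffians [15].

Together the two fields count perfect matchings in bipartite graphs, a #P-complete problem [16]. Take a bipartite graph with $n$ vertices on each side and edges $e=1,\dots,m$, where $m\ge n$. Let $F$ and $F'$ be the $n\times m$ incidence matrices of the two sides. For a set $S$ of $n$ edges, $(\det F_S\det F'_S)^2$ equals 1 if $S$ is a perfect matching and 0 otherwise.

Let $N=2m$, with two indices $e,\bar e$ for each edge, and put

$$b_e=\tau+e,\qquad b_{\bar e}=\tau-e,\qquad C=\gamma\,\big(F^TF\oplus F'^TF'\big).$$

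For integers $\gamma$ and $\tau>m$, the matrices $B$ and $A_{ij}=(b_i+b_j)C_{ij}$ are admissible inputs. After multiplication by $\prod_{|k|\le2m}(2\tau+k)^m$, the expression (4.1) is a polynomial of degree at most $m(4m+1)$ in $\tau$ and at most $2m$ in $\gamma$. It can thus be recovered by interpolation from polynomially many values of $\langle\det M\rangle$.

The coefficient of $\gamma^{2n}$ in (4.1) retains the sets $\pi$ of exactly $m-n$ pairs. At $\tau=0$, the sum $b_i+b_j$ vanishes only for the pairs $\{e,\bar e\}$. Therefore

$$\lim_{\tau\to0}\,(-2\tau)^{m-n}\,[\gamma^{2n}]\langle\det M\rangle=\sum_{|S|=n}(\det F_S\det F'_S)^2,$$

the limit being taken in the interpolated rational function. The right side is the number of perfect matchings. This proves Theorem 3. ∎

## 5. Conclusion.

Within the class (1.2), the determinant formulae of [3] already cover every case in which they can hold. For one field and $N\ge3$, the degree of the coupling decides the structure: degree 1 gives determinants, degree 2 gives pfaffians but not determinants, and higher degrees give neither. This is true however weak the field is, and even if it has rank one.

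The word "finite" in Theorems 1 and 2 cannot be replaced by "countable". Any continuous $N$-point density is a countable positive combination of symmetrized indicator functions of products of disjoint intervals, and each of these is determinantal.

Our results concern exact formulae at finite $N$. They do not prevent the local statistics from becoming determinantal as $N\to\infty$, and Theorem 3 does not exclude approximate computation. We have also not classified the pfaffian models with several independent fields. We expect that for $N\ge3$ there are none beyond those of Theorem 2, but this remains open.
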